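\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hQ}{\widehat{\mathsf Q}}
\newcommand{\hP}{\widehat{\mathsf P}}
\newcommand{\hS}{\widehat S}
\newcommand{\U}{\mathsf U}
\newcommand{\G}{\mathsf G}
\newcommand{\J}{\mathcal J}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

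\title{A Short Proof of the Error Bound for\\ SMC-Guided Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pretrained diffusion model can be steered toward a tilted target by
weighting and resampling a population of particles. Strasman, Cardoso,
Le Corff, Lemaire and Ocello bounded the error of this sampler by a sum of
particle, initialization, discretization, score and potential errors, each
discounted by a forgetting factor. We give a short discrete-time proof of
their theorem under the same assumptions. Forgetting follows from a choice
of sign and a bound on hitting probabilities, with no minorization
condition. The discretization and score errors follow from the Gaussian
logarithmic Sobolev inequality applied to one Euler step, with no
stochastic calculus and no derivative of the score. The forgetting factors
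are explicit and do not depend on the step size.
\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process with the help
of a learned score \citep{ho2020,song2021}. To condition such a model after
training, one can run many copies of the reverse dynamics and resample them
according to guidance potentials \citep{trippe2023,wu2023,cardoso2024}.
This Sequential Monte Carlo (SMC) scheme is inexact for five reasons: the
population is finite, and the initial law, the time integration, the score
and the potentials are all approximate.

\citet[Theorem~3.6]{smc2026} control the five errors in one non-asymptotic
bound, in which an error made at stage $k$ is multiplied by a forgetting
factor $\Gamma_{k,N}$. Their proof, the only one we know, has two demanding
parts. For forgetting, they minorize a product of Euler kernels through a
Gaussian bridge representation, transfer drift and minorization to the
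forward-smoothing kernels, and run the Harris argument of \citet{hm2008} on
pairs of states. For the local error, they check an integrability condition
on the Hessian of the log-density and then appeal to the Girsanov and
freezing argument of \citet{forgetting2026}. We replace both parts by direct
computations.

\paragraph{Contributions.}
The proof has three components.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Forgetting by a choice of sign.}
A proposal hits every set of Gaussian mass at least $1/4$ with a probability
that is easy to bound from below. Every function has constant sign on such a
set. This improves one side of a two-sided bound on the function, and
recentering shares the gain between the two sides. No bridge, minorizing
measure or transfer lemma is needed.

\item \textbf{Local error from one Gaussian inequality.}
An Euler step is Gaussian, and the exact reverse step is given by Bayes'
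formula. The logarithmic Sobolev inequality bounds the relative entropy
between them by a squared difference of scores, and the expected squared
increments of the true score telescope.

\item \textbf{One identity for particles and bias.}
The classical Feynman--Kac telescoping sum is written once, for an arbitrary
sequence of measures, and applied to the particles and to the ideal flow.
\end{itemize}
The only outside estimates we use are the Marcinkiewicz--Zygmund inequality
and standard facts on relative entropy, all stated in
Appendix~\ref{app:tools}. Appendix~\ref{app:related} records where the ideas
come from.

\section{Guided diffusion sampling with particles}

The setting is that of \citet{smc2026}, in lighter notation. Put
$V(x)=|x|^2$ and $W=1+V$ on $\R^d$, and write $\mu[f]=\int f\,\rmd\mu$. For a
function $\psi$, a signed measure $\mu$ and a weight $F\ge0$, let
\[
\|\psi\|_{V,\infty}=\sup\frac{|\psi|}{W},\qquad
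\|\mu\|_F=|\mu|[1+F]=\sup_{|f|\le1+F}\mu[f].
\]
All sets and functions are Borel.

\subsection{Exact and learned reverse chains}

\paragraph{Noising process and grids.}
Given $\alpha\ge0$ and a continuous function $\beta>0$ on $[0,T]$, let $p_t$
be the law, and the density, of the solution of
\[
\rmd X_t=-\alpha\beta(t)X_t\,\rmd t+\sqrt{2\beta(t)}\,\rmd B_t,
\qquad X_0\sim\pi_{\rm data}.
\]
Thus, for $s<t$ and $\Delta=\int_s^t\beta$,
\begin{equation}\label{eq:forward}
X_t=\rme^{-\alpha\Delta}(X_s+\sigma Z),\qquad
\sigma^2=2\int_0^\Delta\rme^{2\alpha r}\,\rmd r,
\end{equation}
where $Z\sim\mathcal N(0,\Id)$ is independent of $X_s$. Selection takes place
at the times $t_k=kT/N$, which are separated by $J$ numerical steps of length
$h=T/(NJ)$. For $0\le n<NJ$ and $1\le k\le N$, set
\[
\Delta_n=\int_{nh}^{(n+1)h}\beta(T-t)\,\rmd t,\qquad
\J_k=\{(k-1)J,\dots,kJ-1\},\qquad a_k=\sum_{n\in\J_k}\Delta_n .
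\]
The number $a_k$ does not depend on $h$.

\paragraph{Exact chain.}
The sequence $Y_n=X_{T-nh}$ is a Markov chain, namely the time-reversed
diffusion observed on the numerical grid. Its kernels $\mathsf P_n$ are
obtained from \eqref{eq:forward} by Bayes' formula. We write $\mathsf Q_k$
for their product over $n\in\J_k$, so that
$p_{T-t_{k-1}}\mathsf Q_k=p_{T-t_k}$. The true score at step $n$ is
$S_n=\nabla\log p_{T-nh}$.

\paragraph{Learned chain.}
Let $\mathrm s_\theta$ be the learned score and
$\hS_n=\mathrm s_\theta(\cdot,T-nh)$. The Euler kernels are
\[
\hP_n(x,\cdot)=\mathcal N\big(x+\Delta_nv_n(x),\,2\Delta_n\Id\big),
\qquad v_n(x)=\alpha x+2\hS_n(x).
\]
The proposal $\hQ_k$ is their product over $n\in\J_k$.

\subsection{Feynman--Kac flows and particle system}

\paragraph{Ideal flow.}
For $g>0$, let $\tau_g(\mu)=g\mu/\mu[g]$. The ideal potentials
$g_0,\dots,g_{N-1}$ represent the target $\pi^\star$ through
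\[
\phi_0=p_T,\qquad \phi_k=\tau_{g_{k-1}}(\phi_{k-1})\mathsf Q_k,\qquad
\phi_N=\pi^\star .
\]

\paragraph{Implemented update and particles.}
The sampler uses an initial law $\pi_\infty$, potentials
$\hat g_0,\dots,\hat g_{N-1}$ and the updates
$\F_k(\mu)=\tau_{\hat g_{k-1}}(\mu)\hQ_k$. Let $\phi_k^M$ be the empirical
measure of its $M$ particles at stage $k$. Resampling is multinomial and
mutations are independent. Hence, given the particles of stages
$0,\dots,k-1$, those of stage $k$ are i.i.d.\ with law $\eta_k$, where
\[
\eta_0=\pi_\infty,\qquad \eta_k=\F_k(\phi^M_{k-1}).
\]

\section{Forgetting and propagation of local errors}

\subsection{Forgetting from a hitting estimate}

\paragraph{Two properties of the proposals.}
We start with the conditions on the network and on the step size.

\begin{assumption}[Learned score and step size]\label{ass:score}
For $1\le k\le N$ there are $\gamma_k>\alpha/2$ and $\kappa_k,L_k\ge0$ such
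that, for $t\in[t_{k-1},t_k)$ and $x\in\R^d$,
\[
\langle x,\mathrm s_\theta(x,T-t)\rangle\le-\gamma_kV(x)+\kappa_k,
\qquad |\mathrm s_\theta(x,T-t)|^2\le L_kW(x).
\]
Moreover,
$\Delta_n\le\bar\Delta_k:=(2\gamma_k-\alpha)/(\alpha^2-4\alpha\gamma_k+4L_k)$
for $n\in\J_k$.
\end{assumption}

In particular $|v_n|\le\ell_k\sqrt W$ for $n\in\J_k$, where
$\ell_k=\alpha+2\sqrt{L_k}$. Define $\zeta_k=\mathcal N(0,2a_k\Id)$ and
\begin{gather*}
\lambda_k=\rme^{-(2\gamma_k-\alpha)a_k},\qquad
K_k=a_k\big\{4\kappa_k+2d+4\bar\Delta_k(\alpha\kappa_k+L_k)\big\},\\
H_k=3+2/a_k+2a_k\ell_k^2(1+2da_k).
\end{gather*}

\begin{lemma}[Drift and hitting]\label{lem:proposal}
Under Assumption~\ref{ass:score}, $\hQ_kV\le\lambda_kV+K_k$, and
\begin{equation}\label{eq:hit}
\hQ_k(x,A)\ge\rme^{-H_kW(x)}
\qquad\text{for all $x$ and all $A$ with }\zeta_k(A)\ge1/4 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:proposal}.

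\paragraph{Adding the guidance.}
The potentials may decay to zero at any rate.

\begin{assumption}[Potentials]\label{ass:pot}
The functions $g_k$ and $\hat g_k$, $0\le k<N$, are positive and bounded.
\end{assumption}

Let $\tilde g_k=\hat g_k/\|\hat g_k\|_\infty$ and
\[
\U_kf=\tilde g_{k-1}\,\hQ_kf,\qquad
\U_{k:N}=\U_{k+1}\cdots\U_N,\qquad
u_k=\U_{k:N}\un,\qquad
\G_{k:N}f=\frac{\U_{k:N}f}{u_k},
\]
with $\U_{N:N}$ the identity. Then $0<u_k\le1$. In the terminology of
\citet{smc2026}, $u_k$ is the continuation function and $\G_{k:N}$ the
forward-smoothing kernel. The next result, proved in
Appendix~\ref{app:forget}, contains their Proposition~3.4.

\begin{proposition}[Forgetting]\label{prop:forget}
Under Assumptions~\ref{ass:score} and~\ref{ass:pot}, there is $b_N\in(0,1)$
such that, with
\[
\alpha_{j,N}=1-b_N,\qquad
\Gamma_{k,N}=\frac1{b_N}\prod_{j=k+1}^N\alpha_{j,N}\quad(k<N),\qquad
\Gamma_{N,N}=1,
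\]
for $0\le k\le N$ and all probability measures $\mu,\mu'$ integrating
$V/u_k$,
\begin{equation}\label{eq:forget}
\|\mu\G_{k:N}-\mu'\G_{k:N}\|_V\le\Gamma_{k,N}\,\|\mu-\mu'\|_{V/u_k}.
\end{equation}
There are also functions $\omega_k>0$ with $\hQ_ku_k\ge\omega_k$ for
$1\le k\le N$. Both $b_N$ and the $\omega_k$ depend only on $d$, $\alpha$,
$(a_j,\gamma_j,\kappa_j,L_j)_j$ and $(\hat g_j)_j$.
\end{proposition}

\subsection{Joint bound on particle error and bias}

\paragraph{Local approximation error.}
We compare one ideal and one implemented update started from the same law.

\begin{assumption}[Data]\label{ass:data}
The density $p_0$ is positive and $C^2$, and
$p_0[\,|\nabla\log p_0|^2+V^2\,]<\infty$.
\end{assumption}

Let $\E_k$ be the expectation for the exact chain started from
$Y_{(k-1)J}\sim\tau_{g_{k-1}}(\phi_{k-1})$. The score and potential errors
are defined by
\begin{align*}
(\varepsilon_k^{\rm score})^2
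&=\sum_{n\in\J_k}\Delta_n\,\E_k|S_n(Y_n)-\hS_n(Y_n)|^2,\\
(\varepsilon_k^{\rm pot})^2
&=\phi_{k-1}\bigg[\Big(\frac{\hat g_{k-1}}{\phi_{k-1}[\hat g_{k-1}]}
-\frac{g_{k-1}}{\phi_{k-1}[g_{k-1}]}\Big)^2\bigg].
\end{align*}

\begin{proposition}[Local error]\label{prop:local}
Under Assumptions~\ref{ass:score}, \ref{ass:pot} and~\ref{ass:data}, every
$\phi_k$ has a finite fourth moment and, for $1\le k\le N$,
\[
\|\phi_k-\F_k(\phi_{k-1})\|_V\le
C_k^{\rm discr}\sqrt h+C_k^{\rm net}\varepsilon_k^{\rm score}
+C_k^{\rm pot}\varepsilon_k^{\rm pot}.
\]
Here $C_k^{\rm pot}=\phi_{k-1}[(1+K_k+\lambda_kV)^2]^{1/2}$, and
$C_k^{\rm discr},C_k^{\rm net}$ are finite, independent of $h$, and depend
on $\theta$ only through $L_k$.
\end{proposition}

The proof is in Appendix~\ref{app:local}.

\paragraph{Main result.}
Put $r_k(\nu)=2+\nu[V]/\nu[u_k]$. The last hypothesis restates
Assumptions~D.1 (with $q=2p$) and~D.2 of \citet{smc2026}.

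\begin{assumption}[Particle moments]\label{ass:part}
For $0\le k\le N$,
\[
\mathcal M_k=\sup_{M\ge1}\big(\E\,\eta_k[W^{2p}]\big)^{1/(2p)}<\infty,
\qquad
\mathcal A_k=\sup_{M\ge1}
\bigg\|\frac{r_k(\eta_k)}{\phi_k^M[u_k]}\bigg\|_{L_{2p}}<\infty .
\]
\end{assumption}

With $\mathsf B_{2p}$ the Marcinkiewicz--Zygmund constant in \eqref{eq:mz},
set $C_k^{\rm MC}=\mathsf B_{2p}\mathcal M_k\mathcal A_k$ and
\[
\Lambda_{0,N}=\frac{r_0(\pi_\infty)}{\phi_0[u_0]},\qquad
\Lambda_{k,N}=\frac{r_k(\F_k(\phi_{k-1}))}{\phi_k[u_k]}\quad(0<k<N),\qquad
\Lambda_{N,N}=1 .
\]

\begin{theorem}[{\citealp[Theorem~3.6]{smc2026}}]\label{thm:main}
Let $p\ge1$ and let Assumptions~\ref{ass:score}, \ref{ass:pot},
\ref{ass:data} and~\ref{ass:part} hold. Then the constants above are finite
and, for all $M\ge1$ and all $\psi$ with $\|\psi\|_{V,\infty}<\infty$,
\begin{align*}
\big\|\phi_N^M[\psi]-\pi^\star[\psi]\big\|_{L_p}
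\le\|\psi\|_{V,\infty}\bigg[
&\frac1{\sqrt M}\sum_{k=0}^N\Gamma_{k,N}C_k^{\rm MC}
+\Gamma_{0,N}\Lambda_{0,N}\|p_T-\pi_\infty\|_V\\
&+\sum_{k=1}^N\Gamma_{k,N}\Lambda_{k,N}
\Big(C_k^{\rm discr}\sqrt h+C_k^{\rm net}\varepsilon_k^{\rm score}
+C_k^{\rm pot}\varepsilon_k^{\rm pot}\Big)\bigg].
\end{align*}
\end{theorem}

\begin{proof}
We may assume $|\psi|\le W$. Let $\mu_0,\dots,\mu_N$ be any probability
measures with finite second moments, and put $\nu_0=\pi_\infty$ and
$\nu_k=\F_k(\mu_{k-1})$. These have finite second moments too, by
Assumption~\ref{ass:part} for $k=0$, and by the drift bound and the
boundedness of $\hat g_{k-1}$ otherwise. In particular $r_k(\nu_k)<\infty$.

Let $\Phi_k(\mu)=\mu[\U_{k:N}\psi]/\mu[u_k]$. Since $\nu_k$ is proportional
to $\mu_{k-1}\U_k$, we have $\Phi_k(\nu_k)=\Phi_{k-1}(\mu_{k-1})$ for
$k\ge1$. Hence, with $f_k=\U_{k:N}\psi-\Phi_k(\nu_k)u_k$,
\begin{equation}\label{eq:tele}
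\mu_N[\psi]-\Phi_0(\pi_\infty)
=\sum_{k=0}^N\big\{\Phi_k(\mu_k)-\Phi_k(\nu_k)\big\}
=\sum_{k=0}^N\frac{\mu_k[f_k]}{\mu_k[u_k]} .
\end{equation}
By construction $\nu_k[f_k]=0$. Applying \eqref{eq:forget} to the Dirac mass
at $x$ and to $\tau_{u_k}(\nu_k)$, and multiplying by $u_k(x)\le1$, gives
\begin{equation}\label{eq:f}
|f_k|\le\Gamma_{k,N}\{r_k(\nu_k)u_k+V\}\le\Gamma_{k,N}\,r_k(\nu_k)\,W .
\end{equation}

\emph{Particle error.}
Take $\mu_k=\phi_k^M$, so that $\nu_k=\eta_k$. The function
$\bar f_k=f_k/(\Gamma_{k,N}r_k(\eta_k))$ is determined by the earlier
stages, is centered under $\eta_k$, and satisfies $|\bar f_k|\le W$. Using
\eqref{eq:mz} conditionally on those stages, we get
$\|\phi_k^M[\bar f_k]\|_{L_{2p}}\le\mathsf B_{2p}\mathcal M_k/\sqrt M$. By
H\"older's inequality, the $k$-th term of \eqref{eq:tele} has $L_p$ norm at
most $\Gamma_{k,N}C_k^{\rm MC}/\sqrt M$.

\emph{Bias.}
Take $\mu_k=\phi_k$. As $\phi_k[f_k]=(\phi_k-\nu_k)[f_k]$, \eqref{eq:f}
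bounds the modulus of the $k$-th term by
$\Gamma_{k,N}\Lambda_{k,N}\|\phi_k-\nu_k\|_V$ for $k<N$. The last term equals
$(\phi_N-\nu_N)[\psi]$, so it obeys the same bound. Now
$\phi_0-\nu_0=p_T-\pi_\infty$, and Proposition~\ref{prop:local} handles
$k\ge1$.

Subtracting the two instances of \eqref{eq:tele} removes
$\Phi_0(\pi_\infty)$ and gives the result.
\end{proof}

\subsection{Interpretation of the constants}

\paragraph{Comparison with the original bound.}
The constants $\Lambda_{k,N}$ and $C_k^{\rm pot}$ are those of
\citet{smc2026}, and $C_k^{\rm MC}$ is at most half of theirs. Our values of
$b_N$ and $\alpha_{j,N}$ differ from those built in their Appendix~C. This
loses nothing, because the proof above uses $\Gamma_{k,N}$ only through
\eqref{eq:forget} and $\Gamma_{N,N}=1$. It therefore applies to every family
of coefficients with these two properties, theirs included.

\paragraph{Refining the numerical grid.}
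For the term $\sqrt h$ to give a rate, its prefactor must stay bounded as
$h\to0$. This is the case. The factor $\Gamma_{k,N}$ does not depend on $h$.
For $\Lambda_{k,N}$, the bound $u_k\ge\tilde g_k\omega_{k+1}$ controls
$\phi_k[u_k]$ and $\pi_\infty[u_0]$ from below, while
$\nu_k=\F_k(\phi_{k-1})$ satisfies
\[
\nu_k[u_k]\ge\tau_{\hat g_{k-1}}(\phi_{k-1})[\omega_k],\qquad
\nu_k[V]\le\tau_{\hat g_{k-1}}(\phi_{k-1})[V]+K_k .
\]
None of these bounds involves $h$.

\section{Discussion}

Both analytic steps compare the Euler chain with another chain in relative
entropy. Comparison with a random walk steered to the origin gives the
hitting estimate, and comparison with the exact chain gives the local error.
The second derivatives of $p_0$ are never used, so $C^1$ is enough in
Assumption~\ref{ass:data}.

As in the original theorem, the selection grid is fixed. The constant $b_N$
can be very small and may deteriorate with $N$, with $d$ and with the
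sharpness of the potentials. We make no claim of uniformity in these
parameters.

\appendix

\section{Related work}\label{app:related}

\paragraph{Feynman--Kac error propagation.}
The sum \eqref{eq:tele} is classical \citep{delmoral2004,whiteley2012}, and
\citet{smc2026} use it for both errors. We also keep, and prove again, four
short steps of their argument: the drift computation, the domination of the
guided flow by the unguided one, the weighted Hellinger bound
\eqref{eq:pinsker}, and the estimate of the potential mismatch.

\paragraph{Harris theory and oscillation decay.}
Giving the Lyapunov function a small coefficient and working modulo constants
is the idea of \citet{hm2008}. The weight $V/u_k$ is taken from
\citet{smc2026}; see \citet{whiteley2012} and \citet{bansaye2019} for related
constructions. The choice of sign is the device by which a growth lemma
yields oscillation decay in elliptic and parabolic regularity theory
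\citep{degiorgi1957,ks1979}. \citet{zhao2026} also avoid minorization, for
sublinear Markov semigroups, by combining drift with a local oscillation
bound derived from parabolic Harnack inequalities. Steering a process at an
entropy cost, as we do for \eqref{eq:hit}, is a discrete form of coupling by
change of measure \citep{atw2006}.

\paragraph{Discretization of diffusion samplers.}
The $O(h)$ entropy bound under finite Fisher information is due to
\citet{conforti2025}, who sum increments of Fisher information in continuous
time. \citet{reeves2025} give a discrete-time analysis based on the chain
rule and the I-MMSE identity. Appendix~\ref{app:local} is close to both. It
uses the logarithmic Sobolev inequality because this holds conditionally on
each starting point, and so applies under the guided law. The identity
\eqref{eq:stam} goes back to \citet{stam1959} and \citet{blachman1965}.

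\section{Standard inequalities}\label{app:tools}

\paragraph{Independent sums.}
For $q\ge2$ there is $\mathsf B_q<\infty$ such that centered i.i.d.\ real
variables $\xi_i$ satisfy
\begin{equation}\label{eq:mz}
\Big\|\frac1M\sum_{i=1}^M\xi_i\Big\|_{L_q}
\le\frac{\mathsf B_q}{\sqrt M}\,\|\xi_1\|_{L_q}.
\end{equation}
This is the Marcinkiewicz--Zygmund inequality; see
\citet[Section~7.3]{delmoral2004}.

\paragraph{Chain rule and data processing.}
Consider two Markov chains with the same initial law, with kernels $P_n$ and
$P_n'$ and terminal laws $\mu$ and $\mu'$. If $(Z_n)$ is the first chain,
then \citep[Chapter~2]{pw2025}
\begin{equation}\label{eq:chain}
\KL(\mu\|\mu')\le\sum_n\E\,\KL\big(P_n(Z_n,\cdot)\,\|\,P_n'(Z_n,\cdot)\big).
\end{equation}
For any probability measures $\mu,\mu'$ and any set $A$, data processing
through $\un_A$ gives
\begin{equation}\label{eq:event}
\mu(A)\log\frac1{\mu'(A)}\le\KL(\mu\|\mu')+\log2,
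\end{equation}
because binary entropy is at most $\log2$.

\paragraph{Weighted total variation.}
For probability densities $q,q'$, the bound $\log t\ge2(1-t^{-1/2})$ gives
$\int(\sqrt q-\sqrt{q'})^2\le\KL(q\|q')$. Factoring $q-q'$ and using the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pinsker}
\|q-q'\|_V^2\le2\big(q[W^2]+q'[W^2]\big)\KL(q\|q').
\end{equation}

\paragraph{Gaussian logarithmic Sobolev inequality.}
If $q$ is a positive $C^1$ probability density and $q'$ is a Gaussian density
with covariance $2\Delta\Id$, then \citep{gross1975}
\begin{equation}\label{eq:lsi}
\KL(q\|q')\le\Delta\int|\nabla\log q-\nabla\log q'|^2\,q .
\end{equation}

\section{Hitting and forgetting}

\subsection{Proof of Lemma~\ref{lem:proposal}}\label{app:proposal}

We fix $k$, drop it from the constants, and let $n$ range over $\J_k$.

\paragraph{Drift.}
By Assumption~\ref{ass:score},
\[
\langle x,v_n\rangle\le-(2\gamma-\alpha)V+2\kappa,\qquad
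|v_n|^2\le(\alpha^2-4\alpha\gamma+4L)V+4(\alpha\kappa+L).
\]
Since $\Delta_n\le\bar\Delta$ and $1-t\le\rme^{-t}$,
\[
\hP_nV=V+2\Delta_n\langle x,v_n\rangle+\Delta_n^2|v_n|^2+2d\Delta_n
\le\rme^{-(2\gamma-\alpha)\Delta_n}V+K\Delta_n/a .
\]
Composing over $n$ gives $\hQ_kV\le\lambda V+K$.

\paragraph{Hitting.}
Fix $x$, and start from $x$ the chain $(Z_n)$ with kernels
$z\mapsto\mathcal N(z-\Delta_nx/a,\,2\Delta_n\Id)$. After steps of total size
$t\le a$, its law is $\mathcal N((1-t/a)x,\,2t\Id)$. So its terminal law is
$\zeta_k$, and $\E W(Z_n)\le(1+2da)W(x)$. Two Gaussians with covariance
$2\Delta\Id$ and means $y,y'$ have relative entropy $|y-y'|^2/(4\Delta)$.
Hence \eqref{eq:chain} gives
\[
4\KL\big(\zeta_k\|\hQ_k(x,\cdot)\big)
\le\sum_n\Delta_n\E\Big|\frac xa+v_n(Z_n)\Big|^2
\le\Big\{\frac2a+2a\ell^2(1+2da)\Big\}W(x).
\]
Now \eqref{eq:hit} follows from \eqref{eq:event} and $4\log2\le3$. \qed

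\subsection{Proof of Proposition~\ref{prop:forget}}\label{app:forget}

\paragraph{Choice of the constants.}
We construct, backward in $k$, numbers $m_k>0$ with
\begin{equation}\label{eq:median}
\zeta_k(u_k\ge m_k)\ge1/2,\qquad1\le k\le N .
\end{equation}
Take $m_N=1$. Given $m_k$, put $\omega_k=m_k\rme^{-H_kW}$. By
\eqref{eq:hit}, $\hQ_ku_k\ge\omega_k$, and so
$u_{k-1}\ge\tilde g_{k-1}\omega_k$. If $k\ge2$, let $m_{k-1}$ be a median of
the positive function $\tilde g_{k-1}\omega_k$ under $\zeta_{k-1}$.

Put $\delta_k=(1-\lambda_k)/2$ and
$\Theta_k(t)=(t/m_k)\,\rme^{H_k(1+t/\delta_k)}$. For every $t>0$,
\begin{equation}\label{eq:absorb}
t\le\delta_kV+\Theta_k(t)\,\omega_k\qquad\text{on }\R^d,
\end{equation}
since the first term suffices where $V\ge t/\delta_k$ and the second
elsewhere. Define
\[
c_k=\Theta_k(K_k),\qquad
b=b_N=\min_{1\le k\le N}\min\Big\{\delta_k,\ \frac1{\Theta_k(K_k+c_k+2)}\Big\}.
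\]
These quantities depend only on the parameters listed in the proposition.

\paragraph{One step.}
We claim that, for $1\le k\le N$,
\begin{equation}\label{eq:step}
|f|\le u_k+bV\quad\Longrightarrow\quad
|\U_kf-zu_{k-1}|\le(1-b)(u_{k-1}+bV)\ \text{ for some }z\in\R .
\end{equation}
The claim is unchanged when $f$ is replaced by $-f$. By \eqref{eq:median}, we
may therefore assume that $A=\{u_k\ge m_k,\ f\ge0\}$ has
$\zeta_k(A)\ge1/4$. Then
\[
-u_k-bV+m_k\un_A\le f\le u_k+bV .
\]
Apply $\hQ_k$, write $w=\hQ_ku_k$, and drop the index $k$.
Lemma~\ref{lem:proposal} gives
\[
-w-b(\lambda V+K)+\omega\le\hQ f\le w+b(\lambda V+K).
\]
Take $z=b(c+1)$. As $\omega\le w\le1$,
\begin{align*}
\hQ f-zw&\le(1-b)w+b\lambda V+b\,\{K-c\,\omega\},\\
zw-\hQ f&\le(1-b)w+b\lambda V+b\,\{K+c+2-\omega/b\}.
\end{align*}
By \eqref{eq:absorb} and the choice of $c$ and $b$, both braces are at most
$\delta V$. Since $\lambda+\delta=1-\delta\le1-b$, we obtain
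$|\hQ f-zw|\le(1-b)(w+bV)$. Multiplying by $\tilde g_{k-1}\le1$ proves
\eqref{eq:step}, because $\tilde g_{k-1}w=u_{k-1}$.

\paragraph{Iteration.}
Let $|\psi|\le W$, so that $|b\psi|\le u_N+bV$. Since $\U_ku_k=u_{k-1}$,
repeated use of \eqref{eq:step} gives numbers $z_k$ with
\[
|b\,\U_{k:N}\psi-z_ku_k|\le(1-b)^{N-k}(u_k+bV).
\]
For $k<N$, division by $bu_k$ yields
$|\G_{k:N}\psi-z_k/b|\le\Gamma_{k,N}(1+V/u_k)$. Integrating against
$\mu-\mu'$, which has total mass zero, proves \eqref{eq:forget}. For $k=N$
the two sides of \eqref{eq:forget} are equal. \qed

\section{Local error: proof of Proposition~\ref{prop:local}}\label{app:local}

Fix $k$ and let $\rho=\tau_{g_{k-1}}(\phi_{k-1})$ and
$\hat\rho=\tau_{\hat g_{k-1}}(\phi_{k-1})$. Then
\begin{equation}\label{eq:split}
\phi_k-\F_k(\phi_{k-1})=(\rho\mathsf Q_k-\rho\hQ_k)+(\rho-\hat\rho)\hQ_k .
\end{equation}
By the drift bound, the last term has norm at most
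$|\rho-\hat\rho|[1+K_k+\lambda_kV]$. By the Cauchy--Schwarz inequality under
$\phi_{k-1}$, this is at most $C_k^{\rm pot}\varepsilon_k^{\rm pot}$. We
treat the first term with \eqref{eq:pinsker}, which requires fourth moments
and an entropy bound. Below, $\E$ applied to $(Y_n)$ refers to the unguided
chain.

\paragraph{Fourth moments.}
Let $D_k=\prod_{j<k}\|g_j\|_\infty/\phi_j[g_j]$. By induction on $k$,
$\rho\le D_kp_{T-t_{k-1}}$ and $\phi_k\le D_kp_{T-t_k}$. Hence
$\E_k\le D_k\E$ on nonnegative functions of $(Y_n)_{n\ge(k-1)J}$. By
\eqref{eq:forward}, every $p_t$ has a finite fourth moment, and so do $\rho$
and $\phi_k=\rho\mathsf Q_k$.

Let $(\widehat Y_n)$ be the Euler chain started from $\rho$ at $n_0=(k-1)J$,
and put $y_n=1+\|\widehat Y_n\|_{L_4}$. For $n\le kJ$, its accumulated noise
is a centered Gaussian vector with covariance at most $2a_k\Id$. Therefore
\[
y_n\le y_{n_0}+\sqrt{2a_k}\,\|Z\|_{L_4}+\ell_k\sum_{n_0\le j<n}\Delta_jy_j,
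\qquad Z\sim\mathcal N(0,\Id).
\]
Gr\"onwall's lemma gives
$\rho\hQ_k[W^2]^{1/4}\le y_{kJ}\le
\rme^{\ell_ka_k}(y_{n_0}+\sqrt{2a_k}\|Z\|_{L_4})$, whatever the value of $h$.

\paragraph{Increments of the true score.}
Suppose that $p_s$ has finite Fisher information. Then $\nabla p_s$ is
integrable, so the gradient of the convolution of $p_s$ with a Gaussian is
the convolution of $\nabla p_s$ with that Gaussian. In the notation of
\eqref{eq:forward}, this reads
\begin{equation}\label{eq:stam}
\E[\nabla\log p_s(X_s)\mid X_t]=\rme^{-\alpha\Delta}\,\nabla\log p_t(X_t).
\end{equation}
With $s=0$, Jensen's inequality shows that
$I_*=\sup_{t\le T}p_t[|\nabla\log p_t|^2]$ is finite. So \eqref{eq:stam}
holds for all $s<t$. Writing $I_n=\E|S_n(Y_n)|^2$ and expanding the squares,
\begin{equation}\label{eq:incr}
\begin{split}
\sum_{n\in\J_k}\E|S_{n+1}(Y_{n+1})-S_n(Y_n)|^2
&=\sum_{n\in\J_k}\big\{I_{n+1}-I_n+2(1-\rme^{-\alpha\Delta_n})I_n\big\}\\
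&\le(1+2\alpha a_k)I_* .
\end{split}
\end{equation}

\paragraph{One Euler step.}
Let $\Delta=\Delta_n$ and let $\sigma$ be as in \eqref{eq:forward}. The
density of $\mathsf P_n(x,\cdot)$ at $y$ is proportional to
$p_{T-(n+1)h}(y)\exp\{-|y-\rme^{\alpha\Delta}x|^2/(2\sigma^2)\}$, which is
positive and $C^1$. The gradients in $y$ of the log-densities of
$\mathsf P_n(x,\cdot)$ and $\hP_n(x,\cdot)$ are, respectively,
\[
S_{n+1}(y)-\frac{y-\rme^{\alpha\Delta}x}{\sigma^2}
\qquad\text{and}\qquad
\hS_n(x)-\frac{y-(1+\alpha\Delta)x}{2\Delta}.
\]
At $(x,y)=(Y_n,Y_{n+1})$, their difference is
$S_{n+1}(Y_{n+1})-\hS_n(Y_n)+R_n$, where
\[
R_n=\frac{\rme^{\alpha\Delta}-1-\alpha\Delta}{2\Delta}\,Y_n
-\frac{\sigma^2-2\Delta}{2\Delta\sigma}\,Z,
\qquad Z=\frac{\rme^{\alpha\Delta}Y_n-Y_{n+1}}{\sigma}.
\]
Under $\E$, the vector $Z$ is standard Gaussian. Both
$\rme^{\alpha\Delta}-1-\alpha\Delta$ and $\sigma^2-2\Delta$ are $O(\Delta^2)$
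for $\Delta\le\int_0^T\beta$, and $\sigma^2\ge2\Delta$. Hence
$\E|R_n|^2\le C\Delta_n$, where $C$ depends only on $\alpha$, $d$,
$\int_0^T\beta$ and $p_0[V]$.

\paragraph{Summing over the block.}
Apply \eqref{eq:chain}, and then \eqref{eq:lsi} conditionally on each $Y_n$:
\[
\KL(\rho\mathsf Q_k\|\rho\hQ_k)
\le\sum_{n\in\J_k}\Delta_n\,\E_k|S_{n+1}(Y_{n+1})-\hS_n(Y_n)+R_n|^2 .
\]
Split the vector into $S_n(Y_n)-\hS_n(Y_n)$, the increment
$S_{n+1}(Y_{n+1})-S_n(Y_n)$, and $R_n$. For the last two parts use
$\E_k\le D_k\E$ and $\Delta_n\le\|\beta\|_\infty h$. With \eqref{eq:incr},
\[
\KL(\rho\mathsf Q_k\|\rho\hQ_k)
\le3(\varepsilon_k^{\rm score})^2
+3D_k\|\beta\|_\infty\big\{(1+2\alpha a_k)I_*+Ca_k\big\}\,h .
\]
By \eqref{eq:pinsker} and the fourth-moment bounds, the first term of
\eqref{eq:split} has norm at most
$C_k^{\rm discr}\sqrt h+C_k^{\rm net}\varepsilon_k^{\rm score}$. The
constants do not involve $h$, and involve $\theta$ only through $\ell_k$.
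\qed

\end{document}
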